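# Learning values and policies in Markov control processes without a drift condition

Claude

*Autonomous unpublished manuscript*

We consider discrete-time Markov control processes with a Borel state space, a compact action space, nonnegative unbounded costs and observed i.i.d. disturbances of unknown law. The initial state is given, and the cost is lower semicontinuous in the actions along every disturbance sequence. No drift or moment condition is imposed. We show that dynamic programming on a sample drawn without replacement is a strongly consistent estimator of the optimal cost, for every law. For a fixed tolerance ε and any family of densities with finite optimal costs, we then give necessary and sufficient conditions for an ε-optimal policy to be learnable. For analytic families there is a dichotomy. Either one rule almost surely settles on an ε-optimal policy under every density, or there is a prior under which every rule fails almost surely at every sample size.

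*Keywords:* Markov control processes, unbounded costs, unknown disturbance distribution, learnability

*AMS Subject Classification:* 93E35, 90C40, 62C05

## 1. INTRODUCTION

When the law of the i.i.d. disturbances in the system

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots, \tag{1}$$

is unknown, the controller has two tasks. One is to estimate the optimal cost $V^*$. The other is to produce a policy whose true cost is close to $V^*$.

Minjárez-Sosa [18] addressed both for unbounded costs, by combining a density estimator with value iteration for truncated costs. He assumed a known polynomial rate for the estimator. He also assumed that the cost is dominated by a function $W$ such that

$$\int W(F(x,a,s))\rho(s)\,ds\le\beta W(x)\quad\text{for all admissible }(x,a),\qquad \alpha\beta<1, \tag{2}$$

where $\alpha$ is the discount factor. His conclusions are convergence in mean of the value estimates and optimality of an accumulation point of the estimated decision rules.

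Under (2) every policy has finite cost, which excludes the problems where a wrong decision destabilizes the system. Related work assumes bounded costs [13] or some form of Lyapunov stability [5, 11, 20, 22]. Du, Meng and Zhang [9] need no stability assumption, but treat linear-quadratic systems whose coefficients have finite fourth moments. These hypotheses are sufficient conditions. We know of no earlier result that determines when learning is possible.

Our objective is to answer this question for models with a compact action space and nonnegative costs that are pathwise lower semicontinuous in the actions. The two tasks turn out to be very different.

*The value can always be learned.* Theorem 4.1 gives an estimator, with no tuning parameter, that converges almost surely to $V^*$ for every disturbance law, with or without a density.

*A policy can be learned exactly when it can be guessed.* Fix a tolerance $\varepsilon$ and a family of densities with finite optimal costs. By Theorem 4.2, an $\varepsilon$-optimal policy can be learned if and only if one random policy, drawn with no data, is $\varepsilon$-optimal with positive probability under each density. An equivalent condition involves only the simultaneous control of finitely many densities at a time. If the family is analytic and the condition fails, a single prior defeats all learning rules with probability one. This happens for a scalar bilinear system with a one-parameter family of smooth densities, although the estimated first action converges to the optimal one.

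The results are qualitative: we claim neither rates nor computational efficiency. The criterion concerns a fixed tolerance. Learnability at every tolerance does not imply that one rule converges to optimality under every density (Example 6.4), and we do not characterize that stronger property. Our continuity assumption also differs from the setwise continuity used in [18], under which Theorem 4.1 is false (Example 6.5).

Several ideas come from elsewhere. For a single decision, Theorem 4.1 reduces to known facts about sample averages [1, 17], and multistage lower bounds from conditionally sampled trees appear in [21]. Our reverse martingale argument follows the one for U-statistics [4]. Compact spaces of policies go back to Schäl [19]. Selecting the first unrefuted candidate is identification by enumeration [10]; see [7, 8] for statistical versions. Our finite condition is modelled on Kelley's intersection number [16], and a related use of random guessing characterizes private learning [3]. Constructing measures by Baire category is familiar from the theory of sets of uniqueness [15].

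Sections 2 and 3 describe the model and the criterion. The results are stated in Section 4 and proved in Section 5. Section 6 contains the examples.

## 2. MARKOV CONTROL MODELS

**Notation.** For a Borel space $Y$, $\mathbb P(Y)$ is the set of probability measures on $Y$, with the weak topology. We write $s_{<t}=(s_0,\dots,s_{t-1})$ and $a_{\le t}=(a_0,\dots,a_t)$, and abbreviate lower semicontinuous to l.s.c. A *seed* is a uniform variable $\omega\in[0,1]$, independent of everything else. One seed can generate countably many independent random elements of Borel spaces.

**Control model.** The state space $X$ and the disturbance space $S$ are Borel spaces, and the action space $A$ is a compact metric space. The maps $F:X\times A\times S\to X$ and $c:X\times A\to[0,\infty]$ are Borel and known. Constraints on the actions are expressed by infinite costs. The disturbances in (1) are observed and i.i.d. with unknown law $\mu$. The initial state $x_0=x$ is fixed throughout.

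**Control policies.** A *policy* is a sequence $\pi=\{\pi_t\}$ of Borel maps $\pi_t:S^t\to A$, applied as $a_t=\pi_t(\xi_{<t})$. Past states and actions are functions of past disturbances, so this is the usual class of deterministic history-dependent policies. In particular, a policy may keep adapting while it runs.

A *random policy* is a family $\pi^\omega$ of policies that is jointly Borel in the seed and the disturbances. The controller has a training sample $\zeta_1,\zeta_2,\dots$, i.i.d. with law $\mu$ and independent of $\{\xi_t\}$. A *learning rule* is a sequence of policies $\hat\pi_n$ depending in the same jointly Borel way on $(\omega,\zeta_1,\dots,\zeta_n)$.

## 3. DISCOUNTED OPTIMALITY CRITERION

Fix $\alpha\in(0,1]$. For sequences $a\in A^\infty$ and $s\in S^\infty$, let $\{x_t\}$ be the corresponding solution of (1), and put

$$G_t(a,s):=\sum_{j=0}^t\alpha^jc(x_j,a_j),\qquad G:=\sup_tG_t .$$

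Thus $G_t$ depends only on $(a_{\le t},s_{<t})$. The cost of a policy and the optimal cost are

$$V(\pi,\mu):=E^\pi_\mu\,G,\qquad V^*(\mu):=\inf_\pi V(\pi,\mu).$$

For a learning rule, $V(\hat\pi_n,\mu)$ is a random variable, since the training sample and the seed are not averaged out.

**Assumption 3.1.** For every $t$ and $s$, the function $a\mapsto G_t(a,s)$ is l.s.c.

**Remark 3.2.** The assumption holds for arbitrary Borel $F$ and $c$ if $A$ is finite.

It also holds if $c$ is l.s.c. and, for each $s$, the restriction of $F(\cdot,\cdot,s)$ to $\{c<\infty\}$ is continuous. Indeed, along convergent action sequences on which $G_t$ stays bounded, the states up to time $t$ converge, by induction. After compactifying the action space and giving infinite cost to inadmissible actions, this case covers semicontinuous models with upper semicontinuous compact constraint sets $A(x)$. It also covers linear-quadratic models with a positive definite control cost.

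**Relaxed policies.** We use two published results.

**(Y)** [2, 23] Let $\mathcal Y(\mu)$ be the set of probability measures on $A^\infty\times S^\infty$ with second marginal $\mu^\infty$. Give it the weakest topology making $P\mapsto\int g(a)h(s)\,dP$ continuous for all continuous $g$ and bounded Borel $h$. Then $\mathcal Y(\mu)$ is compact and metrizable. Moreover, $P\mapsto\int H\,dP$ is l.s.c. whenever $H\ge0$ is Borel and l.s.c. in $a$.

**(S)** [6] Let $H:Y\times K\to[0,\infty]$ be Borel and l.s.c. in its second argument, where $Y$ is a Borel space and $K$ is compact metric. Then some Borel map $Y\to K$ attains $\min_KH(y,\cdot)$ for all $y$.

Let $\mathcal R(\mu)$ consist of those $P\in\mathcal Y(\mu)$ under which $s_t$ is independent of $(a_{\le t},s_{<t})$ for every $t$. Equivalently,

$$\int g(a_{\le t})\,h(s_{<t})\Big(k(s_t)-\int k\,d\mu\Big)dP=0 \tag{3}$$

for all $t$, all continuous $g$ and all bounded Borel $h,k$. Hence $\mathcal R(\mu)$ is compact. It contains the law of $(a,\xi)$ under every random policy.

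To speak of densities, fix $\lambda\in\mathbb P(S)$. Let $\mathbb D\subset L_1(\lambda)$ be the set of probability densities, identified with their laws. Any σ-finite reference measure, such as Lebesgue measure on $\mathbb R^k$, can be replaced by an equivalent $\lambda$. Write $\mathcal R:=\mathcal R(\lambda)$ and

$$J(P,\rho):=\sup_{t,M\in\mathbb N}\int(G_t\wedge M)\prod_{j<t}\rho(s_j)\,dP,\qquad P\in\mathcal R,\ \rho\in\mathbb D. \tag{4}$$

If $P$ is the law produced under $\lambda$ by a random policy $\pi^\omega$, a change of measure gives

$$J(P,\rho)=\int_0^1V(\pi^\omega,\rho)\,d\omega\qquad\text{for every }\rho\in\mathbb D. \tag{5}$$

**Proposition 3.3.** Suppose that Assumption 3.1 holds.

a) For $\Lambda\in\mathbb P(\mathcal R(\mu))$ there is a jointly Borel family of policies $\pi^{P,\omega}$ such that, for $\Lambda$-almost every $P$, the random policy $\pi^{P,\cdot}$ produces the law $P$ under $\mu$.

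b) $V^*(\mu)=\min_{P\in\mathcal R(\mu)}\int G\,dP$, and an optimal policy exists.

c) $J$ is l.s.c. on $\mathcal R\times\mathbb D$. The function $V^*(\rho)=\min_PJ(P,\rho)$ is l.s.c. on $\mathbb D$.

*Proof.* a) Under $\Lambda(dP)P(da,ds)$, the variable $s_t$ has law $\mu$ and is independent of $(P,a_{\le t},s_{<t})$. Represent the conditional law of $a_t$ given $(P,a_{<t},s_{<t})$ by a Borel function of these variables and a fresh uniform variable [12, Lemma 3.22]. Substituting recursively defines $\pi^{P,\omega}$. By induction on $t$ it reproduces the joint law of $(P,a,s)$. Now condition on $P$.

b) The minimum is attained by (Y), and is at most $V^*(\mu)$. Apply a) to the point mass at a minimizer. By Fubini's theorem, some seed gives a policy whose cost is at most the minimum.

c) The integral in (4) is l.s.c. in $P$ by (Y). It is $Mt$-Lipschitz in $\rho$, uniformly in $P$. So it is jointly l.s.c., and so is $J$. The formula for $V^*$ follows from a) and (5), and its semicontinuity from the compactness of $\mathcal R$. ∎

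The same truncation shows that $V(\hat\pi_n,\rho)$ is jointly Borel in the seed, the sample and $\rho$.

## 4. APPROXIMATION AND ESTIMATION

Put the observations $\zeta_1,\dots,\zeta_n$ in an urn, and let the disturbances be drawn from it without replacement. For $I\subset\{1,\dots,n\}$ and $y\in X$, define

$$U_\emptyset(y):=\inf_{a}c(y,a),\qquad U_I(y):=\inf_{a}\Big\{c(y,a)+\frac{\alpha}{|I|}\sum_{i\in I}U_{I\setminus\{i\}}\big(F(y,a,\zeta_i)\big)\Big\}. \tag{6}$$

The estimator is $\hat V_n:=U_{\{1,\dots,n\}}(x)$. Let $\hat a_n$ be any action attaining this last infimum.

Drawing with replacement would not work. A cost $|\xi_0-\xi_1|^{-1/2}$ has finite mean under the uniform law on $[0,1]$, and infinite mean under every empirical law.

**Theorem 4.1.** Suppose that Assumption 3.1 holds. For every $\mu\in\mathbb P(S)$:

a) $E\hat V_n$ is nondecreasing and converges to $V^*(\mu)$.

b) $\hat V_n\to V^*(\mu)$ almost surely in $[0,\infty]$, and in $L_1$ if $V^*(\mu)<\infty$.

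c) Almost surely, every accumulation point of $\{\hat a_n\}$ is the first action of an optimal policy.

We turn to policies. Let $\mathcal D\subset\mathbb D$ be a nonempty family on which $V^*$ is finite, and let $\varepsilon\in(0,\infty]$. Call $\pi$ *$\varepsilon$-optimal* for $\rho$ if

$$\Delta(\pi,\rho):=V(\pi,\rho)-V^*(\rho)<\varepsilon .$$

For $\varepsilon=\infty$ this means that $\pi$ has finite cost. Fix finite numbers $0<\varepsilon_1<\varepsilon_2<\cdots$ converging to $\varepsilon$. A *prior* is a Borel probability measure on $\mathbb D$ concentrated on $\mathcal D$.

**Theorem 4.2.** Under Assumption 3.1, the following statements are equivalent.

a) There is a learning rule such that, under every $\rho\in\mathcal D$, almost surely $\hat\pi_n$ equals one $\varepsilon$-optimal policy for all large $n$.

b) There is a learning rule such that, under every $\rho\in\mathcal D$, some $\hat\pi_n$ is $\varepsilon$-optimal with positive probability.

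c) There is a random policy, using no training data, that is $\varepsilon$-optimal with positive probability for every $\rho\in\mathcal D$.

d) $\mathcal D$ is a union of sets $\mathcal D_1,\mathcal D_2,\dots$ with the following property. For every finite list $\rho_1,\dots,\rho_N\in\mathcal D_k$, repetitions allowed, some policy $\pi$ satisfies $\Delta(\pi,\rho_i)\le\varepsilon_k$ for at least $N/k$ indices $i$.

If $\mathcal D$ is an analytic subset of $L_1(\lambda)$, for instance a Borel subset, they are also equivalent to:

e) For every prior $m$, some policy is $\varepsilon$-optimal on a set of positive $m$-measure.

If $\mathcal D$ is analytic and these statements fail, there is a prior $m$ with the following property. For every learning rule and $m$-almost every $\rho$, almost surely none of the policies $\hat\pi_1,\hat\pi_2,\dots$ is $\varepsilon$-optimal.

We call $\mathcal D$ *$\varepsilon$-learnable* when a) holds. Conditions c), d) and e) make no reference to sampling or estimation. By c), a countable union of $\varepsilon$-learnable families is $\varepsilon$-learnable.

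**Corollary 4.3.** Suppose that Assumption 3.1 holds and $\mathcal D$ is analytic. Then $\mathcal D$ is $\varepsilon$-learnable for all $\varepsilon>0$ if and only if, for every prior $m$, some rule satisfies $V(\hat\pi_n,\rho)\to V^*(\rho)$ almost surely for $m$-almost every $\rho$.

The next result needs stability of only one policy per density, with a Lyapunov function unknown to the controller.

**Corollary 4.4.** Suppose that Assumption 3.1 holds. Let $\varphi\ge1$ be a Borel function with $\|\rho\|_\varphi:=\int\varphi|\rho|\,d\lambda<\infty$ on $\mathcal D$.

a) If each $\rho\in\mathcal D$ has an $\varepsilon$-optimal policy $\pi$ such that $V(\pi,\cdot)$ is $\|\cdot\|_\varphi$-continuous at $\rho$ on $\mathcal D$, then $\mathcal D$ is $\varepsilon$-learnable.

b) This is the case if each $\rho\in\mathcal D$ has an $\varepsilon$-optimal stationary policy $f:X\to A$ such that, for all $y$ and $s$,

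$$c(y,f(y))\le CW(y),\qquad\int W(F(y,f(y),\cdot))\,\rho\,d\lambda\le\beta W(y), \tag{7}$$

$$W(F(y,f(y),s))\le C\varphi(s)W(y). \tag{8}$$

Here the Borel function $W:X\to[1,\infty)$ and the constants $C$ and $\beta<1/\alpha$ may depend on $\rho$.

## 5. PROOFS

### Proof of Theorem 4.1

Let $T_n$ be the set of tuples of distinct elements of $\{1,\dots,n\}$, including the empty tuple. A strategy for the urn is an element $b\in A^{T_n}$. For a permutation $\sigma$ of $\{1,\dots,n\}$, put

$$a^\sigma_t:=b(\sigma_1,\dots,\sigma_t)\quad(t\le n),\qquad s^\sigma_t:=\zeta_{\sigma_{t+1}}\quad(t<n).$$

Backward induction on this finite tree gives

$$\hat V_n=\min_{b\in A^{T_n}}\frac1{n!}\sum_\sigma G_n(a^\sigma,s^\sigma). \tag{9}$$

By (S), a minimizer can be chosen as a Borel function of the sample. From now on we use only (9) and the fact that the $G_t$ are nonnegative, Borel, l.s.c. in $a$, nondecreasing in $t$ and functions of $(a_{\le t},s_{<t})$.

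*Step 1: upper bound.* Given a policy $\pi$, take $b(i_1,\dots,i_t)=\pi_t(\zeta_{i_1},\dots,\zeta_{i_t})$. Each term in (9) then has expectation $E^\pi_\mu G_n\le V(\pi,\mu)$. Hence

$$E\hat V_n\le V^*(\mu). \tag{10}$$

*Step 2: convergence.* Take a minimizer $b$ for $n+1$ observations, and group the permutations by their last element $i$. The restriction of $b$ to the tuples avoiding $i$ is a strategy for the urn without $\zeta_i$. Since $G_{n+1}\ge G_n$,

$$\hat V_{n+1}\ge\frac1{n+1}\sum_{i=1}^{n+1}\hat V_n\big((\zeta_j)_{j\le n+1,\,j\ne i}\big)=E[\hat V_n\mid\mathcal G_{n+1}].$$

Here $\mathcal G_n$ is the σ-algebra of sample events invariant under permutations of the first $n$ observations, and $\hat V_n$ is $\mathcal G_n$-measurable.

Thus $E\hat V_n$ is nondecreasing. By Jensen's inequality, $\hat V_n\wedge M$ is a bounded reverse supermartingale for each $M$. Therefore $\hat V_n$ converges almost surely in $[0,\infty]$. By the Hewitt–Savage law the limit is a constant $\ell$. Fatou's lemma and (10) give $\ell\le V^*(\mu)$.

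*Step 3: lower bound.* Use the Borel minimizer in (9), and let $\sigma$ be uniform and independent of the sample. Extend $s^\sigma$ by $\zeta_{n+1},\zeta_{n+2},\dots$, and extend $a^\sigma$ by a fixed action. The sequence $s^\sigma$ is i.i.d. with law $\mu$, so the law $P_n$ of $(a^\sigma,s^\sigma)$ belongs to $\mathcal Y(\mu)$. Let $P$ be the limit of a subsequence.

Fix $t<n$ and functions $g,h,k$ as in (3). The pair $(a^\sigma_{\le t},s^\sigma_{<t})$ is determined by the sample and $\sigma_1,\dots,\sigma_t$. Given these, the conditional mean of $k(s^\sigma_t)$ is the average over the observations left in the urn,

$$\frac1{n-t}\sum_{j=t}^{n-1}k(s^\sigma_j).$$

This average has mean $\int k\,d\mu$ and variance at most $\|k\|_\infty^2/(n-t)$. So the integral in (3), taken under $P_n$, is $O((n-t)^{-1/2})$. It follows that $P\in\mathcal R(\mu)$.

For $t\le n$, the conditional expectation of $G_t\wedge M$ given the sample is at most $\hat V_n\wedge M$. By (Y) and bounded convergence,

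$$\int(G_t\wedge M)\,dP\le\lim_nE[\hat V_n\wedge M]\le\ell .$$

Letting $t,M\to\infty$ and using Proposition 3.3 b), we get $V^*(\mu)\le\ell$.

Hence $\ell=V^*(\mu)$. Fatou's lemma and (10) now give a), and Scheffé's lemma completes b).

*Step 4: minimizers.* Part c) is trivial if $V^*(\mu)=\infty$, so assume the contrary. For a closed ball $B\subset A$, redefine all $G_t$ to be $+\infty$ when $a_0\notin B$. This preserves the properties used above. Denote the resulting quantities by $\hat V_n^B$ and $V^B$. Almost surely $\hat V^B_n\to V^B$ for all balls with rational radii and centres in a fixed countable dense set.

Let $a^*$ be an accumulation point of $\{\hat a_n\}$. If $a^*$ is interior to such a ball $B$, then $\hat V_n^B=\hat V_n$ infinitely often, so $V^B=V^*(\mu)$. Choose such balls $B_i$ with diameters tending to zero. There are measures in $\mathcal R(\mu)$ of cost $V^*(\mu)$ under which $a_0\in B_i$. Any limit point of these measures has $a_0=a^*$ and cost at most $V^*(\mu)$. As in Proposition 3.3 b), it yields an optimal policy with first action $a^*$. ∎

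**Remark 5.1.** For a fixed policy $\pi$, let $\hat V_n(\pi)$ be the average in (9) for the strategy used in Step 1. Regard the costs of $\pi$ as those of a problem with a single action. The theorem then gives $\hat V_n(\pi)\to V(\pi,\mu)$ almost surely in $[0,\infty]$.

### Proof of Theorem 4.2

We need the following compact form of Kelley's lemma [16].

**Lemma 5.2.** Let $C_z$, $z\in Z$, be closed subsets of $\mathcal R$, and let $\kappa>0$. Suppose that for every finite list $z_1,\dots,z_N$, some point lies in $C_{z_i}$ for at least $\kappa N$ indices $i$. Then some $\Lambda\in\mathbb P(\mathcal R)$ satisfies $\Lambda(C_z)\ge\kappa$ for all $z$.

*Proof.* If $Z$ is finite, consider the game with payoff $1\{P\in C_z\}$. It is a matrix game, because there are finitely many membership patterns. By hypothesis, the player choosing $P$ can obtain $\kappa$ against each rational mixed strategy, and hence against each mixed strategy. The minimax theorem gives $\Lambda$.

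In general, the sets $\{\Lambda:\Lambda(C_z)\ge\kappa\}$ are closed in the compact space $\mathbb P(\mathcal R)$, and we have just shown that they have the finite intersection property. ∎

Write $\delta(P,\rho):=J(P,\rho)-V^*(\rho)$. Consider the auxiliary statement

c′) some $\Lambda\in\mathbb P(\mathcal R)$ satisfies $\Lambda\{P:\delta(P,\rho)<\varepsilon\}>0$ for every $\rho\in\mathcal D$.

**a) ⇒ b).** This is immediate.

**b) ⇒ c).** Use the seed to choose $n$ with probability $2^{-n}$ and to generate an artificial sample from $\lambda^n$. Run the rule on this sample with a fresh seed. Since $\rho^n\ll\lambda^n$, an event of positive probability under the true sample has positive probability under the artificial one.

**c) ⇒ a).** Draw independent copies $\pi^{(1)},\pi^{(2)},\dots$ of the random policy. Independently, draw i.i.d. thresholds $r_1,r_2,\dots$ from an atomless law with full support in $(0,\varepsilon)$. Let $j_n$ be the least $j\le n$ such that

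$$\hat V_n(\pi^{(j)})\le\hat V_n+r_j, \tag{11}$$

with $j_n=1$ if there is none. Put $\hat\pi_n:=\pi^{(j_n)}$.

Fix $\rho\in\mathcal D$. The events $\{\Delta(\pi^{(j)},\rho)<r_j\}$ are independent and have the same positive probability. Almost surely there is a first index $j^*$ for which the event occurs, and $\Delta(\pi^{(j)},\rho)\ne r_j$ for all $j$.

Condition on the seed and apply Theorem 4.1 and Remark 5.1. For all large $n$, inequality (11) holds for $j^*$ and fails for each of the finitely many $j<j^*$. So eventually $\hat\pi_n=\pi^{(j^*)}$, and this policy is $\varepsilon$-optimal.

**c) ⇒ d).** Let $\mathcal D_k$ be the set of $\rho\in\mathcal D$ for which $\Delta(\pi^\omega,\rho)\le\varepsilon_k$ with probability at least $1/k$. These sets cover $\mathcal D$. For a list of $N$ members of $\mathcal D_k$, the expected number of indices satisfying the inequality is at least $N/k$. Some seed attains at least that number.

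**d) ⇒ c′).** For $\rho\in\mathcal D_k$, the set $\{P:\delta(P,\rho)\le\varepsilon_k\}$ is closed by Proposition 3.3 c). Lemma 5.2 gives a measure $\Lambda_k$ assigning mass at least $1/k$ to each of these sets. Take $\Lambda=\sum_k2^{-k}\Lambda_k$.

**c′) ⇒ c).** Draw $P$ from $\Lambda$ and use the policy $\pi^{P,\omega}$ of Proposition 3.3 a), with $\mu=\lambda$. By (5), for $\Lambda$-almost every $P$,

$$\int_0^1\Delta(\pi^{P,\omega},\rho)\,d\omega=\delta(P,\rho)\qquad\text{for all }\rho\in\mathcal D.$$

When the right side is less than $\varepsilon$, so is the integrand on a set of positive measure.

**c) ⇒ e).** This follows from Fubini's theorem.

**e) ⇒ c′), for analytic $\mathcal D$.** Suppose that c′) fails. We construct a prior violating e).

Since $V^*$ is Borel, the set $\{(\rho,V^*(\rho)):\rho\in\mathcal D\}$ is analytic. It is therefore a continuous image of a Polish space $Z$ [14]. In other words, there is a continuous surjection $z\mapsto\rho_z$ from $Z$ onto $\mathcal D$ such that $V^*(\rho_z)$ is also continuous in $z$. By Proposition 3.3 c), the sets

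$$R_k:=\{(P,z):\delta(P,\rho_z)\le\varepsilon_k\}$$

are closed in $\mathcal R\times Z$.

Call $B\subset Z$ *small* if c′) holds for the family $\{\rho_z:z\in B\}$. Subsets and countable unions of small sets are small, and $Z$ is not small. Let $O$ be the union of the small members of a countable base of $Z$. Then $O$ is small, so $K:=Z\setminus O$ is closed and nonempty.

No nonempty relatively open subset of $K$ is small. Indeed, if $B$ is a basic open set and $B\cap K$ is small, then $B\subset(B\cap K)\cup O$ is small. Hence $B\subset O$, and $B\cap K$ is empty.

For $\nu\in\mathbb P(K)$ define

$$h_k(\nu):=\sup_{P\in\mathcal R}\nu\{z:(P,z)\in R_k\},\qquad H_k:=\{\nu:h_k(\nu)<1/k\}.$$

The function $h_k$ is convex, so $H_k$ is convex.

*The set $H_k$ is open.* Since $R_k$ is closed, the portmanteau theorem shows that $\nu\{z:(P,z)\in R_k\}$ is jointly upper semicontinuous in $(P,\nu)$. As $\mathcal R$ is compact, $h_k$ is upper semicontinuous.

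*The set $H_k$ is dense.* Let $B$ be a nonempty relatively open subset of $K$. It is not small, so the hypothesis of Lemma 5.2 fails for the sections $\{P:(P,z)\in R_k\}$, $z\in B$, with $\kappa=1/k$. The empirical measure of an offending list belongs to $H_k$ and is carried by $B$. Taking $B$ to be an arbitrarily small ball, we see that the closure of $H_k$ contains every point mass. By convexity it contains every finitely supported measure, and these are dense in $\mathbb P(K)$.

The space $\mathbb P(K)$ is Polish, so Baire's theorem gives $\nu\in\bigcap_kH_k$. For every $P$ and all $k\ge j$,

$$\nu\{z:\delta(P,\rho_z)\le\varepsilon_j\}\le h_k(\nu)<1/k .$$

Letting $k\to\infty$ and then $j\to\infty$ gives $\nu\{z:\delta(P,\rho_z)<\varepsilon\}=0$ for every $P$. Let $m$ be the image of $\nu$ under $z\mapsto\rho_z$. By (5), every policy is $\varepsilon$-optimal only on an $m$-null set. Thus e) fails.

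**The last assertion.** Take this prior $m$ and any learning rule. For each $n$, each seed and each sample, $\hat\pi_n$ is $\varepsilon$-optimal only on an $m$-null set. By Fubini's theorem, for $m$-almost every $\rho$ the pairs of seed and sample on which $\hat\pi_n$ succeeds are null for $\mathrm{Leb}\otimes\lambda^n$. They are then null for $\mathrm{Leb}\otimes\rho^n$. A countable union over $n$ completes the proof. ∎

### Proof of Corollary 4.3

If the rules in the statement exist, no prior can have the property in the last assertion of Theorem 4.2. So $\mathcal D$ is $\varepsilon$-learnable for every $\varepsilon$.

Conversely, fix $m$ and take rules $\hat\pi^k$ satisfying Theorem 4.2 a) with $\varepsilon=1/k$. Under the joint law of $\rho\sim m$, the seed and the sample, choose $n_1<n_2<\cdots$ such that

$$\Pr\{\Delta(\hat\pi^k_n,\rho)\ge1/k\text{ for some }n\ge n_k\}\le2^{-k}.$$

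Use $\hat\pi^k_n$ for $n_k\le n<n_{k+1}$, and apply the Borel–Cantelli lemma. ∎

### Proof of Corollary 4.4

a) Since $V^*$ is l.s.c. and $\varphi\ge1$, the policy chosen for $\rho$ remains $\varepsilon$-optimal on a $\|\cdot\|_\varphi$-neighbourhood of $\rho$ in $\mathcal D$. By separability, countably many such neighbourhoods cover $\mathcal D$. Choosing among their policies with positive probabilities verifies Theorem 4.2 c).

b) By (7) and (8), pathwise,

$$c(x_t,f(x_t))\le C^{t+1}W(x)\prod_{j<t}\varphi(\xi_j).$$

So each expected stage cost is $\|\cdot\|_\varphi$-continuous in the density. If $\|\rho'-\rho\|_\varphi\le\eta$, the drift inequality in (7) holds for $\rho'$ with $\beta+C\eta$ in place of $\beta$. The $t$-th discounted stage cost under $\rho'$ is then at most $CW(x)[\alpha(\beta+C\eta)]^t$. This is summable for small $\eta$, and continuity at $\rho$ follows. ∎

## 6. EXAMPLES

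**Example 6.1 (a storage system).** Consider the system of [18],

$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad a_t\in[0,\theta],\quad\xi_t\ge0 .$$

Theorem 4.1 applies to every l.s.c. cost $c\ge0$ and every demand law. The example in [18] required an exponential bound on $c$ and $E\xi_0>\theta$.

Now let $\alpha<1$ and $c(y,a)=h(y)+g(y,a)$, where $h$ and $g$ are nonnegative and continuous, $h$ is nondecreasing, and $g$ is bounded. The growth of $h$ is unrestricted. We claim that the family of all demand densities is $\varepsilon$-learnable for every $\varepsilon$.

Never producing has finite cost, so $V^*$ is finite. Given $\rho$, follow an optimal policy for $n$ steps and then stop producing. The stock never exceeds that of the optimal policy, so the excess cost is at most $\alpha^n\|g\|_\infty/(1-\alpha)$. The stock also never exceeds $x+n\theta$. The stage costs are therefore bounded, and the cost of this policy is $L_1$-continuous in the density. Corollary 4.4 a) applies with $\varphi=1$.

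**Example 6.2 (the value is learnable, but no policy of finite cost is).** Let $\alpha<1$, $A=[0,1]$, $c(y,a)=y^2$, $x_0=1$ and

$$x_{t+1}=(\xi'_t-a_t\xi''_t)\,x_t .$$

Under $\rho_\theta$, $\theta\in[0,1]$, let $\xi''$ be standard Cauchy, and let $\xi'-\theta\xi''$ be standard normal and independent of $\xi''$. These densities are smooth and positive, and they form a compact subset of $L_1$.

The expectation $E(\xi'-a\xi'')^2$ equals $1$ if $a=\theta$ and is infinite otherwise. So the constant action $\theta$ is optimal, with cost $1/(1-\alpha)$. By Theorem 4.1, $\hat V_n\to1/(1-\alpha)$ and $\hat a_n\to\theta$ almost surely.

However, a policy has finite cost only if its first action is exactly $\theta$. The uniform prior on $\theta$ therefore violates Theorem 4.2 e) with $\varepsilon=\infty$. For every rule and almost every $\theta$, almost surely all the learned policies have infinite cost. Convergence of estimated minimizers thus gives no guarantee on the cost of a learned policy.

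The optimal policy satisfies (7) with $W(y)=1+y^2$ and $\beta=1$. Hence (8) cannot be dropped from Corollary 4.4.

In the next two examples the only discounted cost is $g(a_0,\xi_0)$. This is realized by letting the state record $(a_0,\xi_0)$ at time 1 and then enter a cost-free absorbing state.

**Example 6.3 (a countable list of policies is not enough).** Let $A=S=[0,1]$, $g(a,s)=|a-s|^{-1/2}$ and $\varepsilon=\infty$, and let $\mathcal D$ contain all densities. By Fubini's theorem, a uniformly drawn action has finite cost almost surely under each density. So $\mathcal D$ is $\infty$-learnable.

But given actions $u_1,u_2,\dots$, all of them have infinite cost under the density proportional to $\sum_i2^{-i}|s-u_i|^{-1/2}$. The random policy in c) therefore cannot be taken countably valued, and "at least $N/k$ indices" in d) cannot be replaced by "all indices". Indeed, the latter would give, by compactness of $A$, one action of finite cost on each $\mathcal D_k$.

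**Example 6.4 (the tolerance must be fixed).** Let $A=\{0\}\cup\{1/k:k\ge1\}$, $S=(0,\infty)$ and

$$g(0,s)=1,\qquad g(1/k,s)=1-\frac1k+\frac{1\{k<s<k+1\}}{s-k},$$

where the last term is zero outside $(k,k+1)$. Let $\mathcal D$ consist of the densities equal to a constant $p_k$ on each interval $(k,k+1)$, $k\ge0$. The action $1/k$ costs $1-1/k$ if $p_k=0$, and has infinite cost otherwise. Since $A$ is countable, $\mathcal D$ is $\varepsilon$-learnable for every $\varepsilon$.

Suppose that some rule satisfies $\Delta(\hat\pi_n,\rho)\to0$ in probability for all $\rho\in\mathcal D$. Start with $\rho^{(1)}$ uniform on $(0,1)$. Inductively, let $\rho^{(k)}$ have $p_1,\dots,p_{k-1}>0$ and $p_j=0$ for $j\ge k$. Under $\rho^{(k)}$ the action $1/k$ is optimal by a positive margin. So for some $n_k>n_{k-1}$, the policy $\hat\pi_{n_k}$ chooses it with probability greater than $3/4$. Obtain $\rho^{(k+1)}$ by moving mass $2^{-k-2}/n_k$ from $(0,1)$ to $(k,k+1)$.

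The limit $\rho$ differs from $\rho^{(k)}$ by moving mass at most $1/(4n_k)$. Under $\rho$, each $\hat\pi_{n_k}$ therefore still chooses $1/k$ with probability greater than $1/2$. That action now has infinite cost, a contradiction.

**Example 6.5 (setwise continuity does not suffice).** Let $\xi=(Y,L,U)$, where $Y$ is uniform on $[0,1]$, $L\in\{0,1\}$ satisfies $\Pr(L=1\mid Y)=\eta(Y)$, and $U$ is uniform on $[0,1]$ and independent of $(Y,L)$. The function $\eta$ is unknown.

The actions are the functions $0\le a\le1$ in $L_\infty[0,1]$, with the weak* topology, together with an isolated action "quit". A jointly Borel version of $a(y)$ is obtained from dyadic averages. The states are the pairs $(t,e)$ with $e\in\{0,1\}$, together with a cost-free absorbing state, and $x_0=(0,0)$. Quitting leads to the absorbing state. Any other action leads from $(t,e)$ to $(t+1,e')$, where $e'=1$ exactly when $1\{U\le a(Y)\}\ne L$. The cost is $\alpha^{-t}(e+1\{a=\text{quit}\})$.

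The action space is compact, and the cost is continuous in $a$. So is the transition probability

$$\Pr(e'=1)=\int_0^1\big[a(1-\eta)+(1-a)\eta\big]\,dy .$$

Thus the continuity and compactness hypotheses on $c$, $A$ and the transition law in [18] hold. The minimum of this probability is $\int\min(\eta,1-\eta)\,dy$. Hence $V^*=0$ if $\eta\in\{0,1\}$ almost everywhere, and $V^*=1$ otherwise.

We show that no estimator $\tilde V_n$ converges to $V^*$ in probability for all $\eta$. Suppose that one does, and start from $\eta=0$. At step $k$, put $\eta=1/2$ on a new interval $I_k$. Choose $n_k>n_{k-1}$ with $\Pr(\tilde V_{n_k}>1/2)>3/4$. Then replace $\eta$ on $I_k$ by a $\{0,1\}$-valued square wave. As the period of the wave shrinks, the bounded densities converge weakly* to the previous one, and so do their $n_k$-fold products. A fine enough wave therefore preserves the inequality.

Choose the intervals disjoint, and so short that $\sum_{j>k}|I_j|<1/(4n_k)$ for every $k$. The limiting $\eta$ is $\{0,1\}$-valued, so $V^*=0$. Yet $\Pr(\tilde V_{n_k}>1/2)>1/2$ for every $k$, a contradiction.
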